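# A Necessary and Sufficient Verification Theorem for Time-Inconsistent Singular Control with a Running Minimum Process

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the non-exponentially discounted singular control model with a running minimum of Dai, Guan, Liang and Luo (2026). Their verification theorem is a sufficient condition for reflecting laws with piecewise smooth payoffs. We prove an equivalence for control laws of any form. If the payoff of a law and its derivative in the discounting date are continuous and satisfy a short-time integrability condition, then the law is an equilibrium exactly when its payoff is a viscosity supersolution of the extended HJB inequality. Under polynomial growth, a bankruptcy level bounded below and a condition on costless lump sums, the equilibrium inequality holds uniformly over all deviations. We then treat their Brownian dividend problem with two discount rates. For all parameter values, and every positive, nonincreasing, locally Lipschitz dividend weight, exactly one law with a continuous time-independent barrier is an equilibrium.

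## 1 Introduction

In a singular control problem the decision maker chooses a nondecreasing process, such as the cumulative dividends of a firm; see Jeanblanc-Picqué and Shiryaev (1995). Under non-exponential discounting, a plan that is optimal today is usually abandoned later. Following Strotz (1955), one looks instead for an equilibrium among successive selves.

Liang, Luo and Yuan (2024) formulated this equilibrium for singular controls. Ferrari and Rodosthenous (2025) introduced integrals for a controlled running minimum and solved a time-consistent dividend problem. Dai, Guan, Liang and Luo (2026), abbreviated DGLL below, combined the two. The later verification theorems of Jia, Liang and Luo (2026) and Chen, Guan, Liang and Luo (2026) give sufficient conditions for twice differentiable value functions. The closest equivalence known to us is that of Bodnariu, Lindensjö and Rodosthenous (2025). It concerns threshold-type strategies for a time-homogeneous, nondegenerate scalar diffusion under weighted discounting, without path dependence.

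Three gaps remain in DGLL. First, their Theorem 1 needs a waiting region bounded by a continuous graph, and payoffs that are $C^1$ in the wealth and the minimum and piecewise $C^2$ in the wealth. Their converse, Theorem 2, needs more smoothness, so the two do not combine into a characterization of that class. Second, the deviation is fixed before its duration tends to zero. Third, their dividend equilibrium (Proposition 4) is constructed only when the minimum matters on a sufficiently short interval and the patient discount rate has small enough weight. Existence for other parameters, and uniqueness, are left open.

This paper makes three contributions.

1. **Characterization (Theorem 1).** Consider a law whose payoff, together with its derivative in the discounting date, is continuous and satisfies a short-time moment condition. The law is an equilibrium if and only if its payoff is a viscosity supersolution, and it suffices to test the deviations "pay a lump sum, then wait". No derivative in the state, nondegeneracy, or shape of the waiting region is assumed.
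2. **Uniformity (Theorem 2).** Suppose also that the data and payoffs grow polynomially, that the bankruptcy level is bounded below, and that the law itself makes every costless lump-sum payment. Then the supremum over all deviations can be taken before the limit. The last condition holds in the setting of DGLL's Theorem 1, and it cannot be omitted.
3. **The dividend problem (Theorem 3).** An equilibrium exists for all parameters, and it is unique among laws with a continuous time-independent barrier. The dividend weight may be any positive, nonincreasing, locally Lipschitz function of the minimum.

Several tools are borrowed. Smoothing by inf-convolution is classical; see Crandall, Ishii and Lions (1992) and Ishii (1995). Uniformity in the deviation appears for regular controls in Wang and Yong (2021). Our payoff formula uses martingales of the type in Azéma and Yor (1979). Counting round trips in the reflection problem is an idea of Chaumont and Doney (1999), who, like Davis (1999), treated linear barriers.

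Section 2 sets out the model. Section 3 proves Theorems 1 and 2, and Section 4 treats the dividend problem. Section 5 concludes, and Section 6 contains the deferred proofs.

## 2 Model Setting

Let $B$ be a standard Brownian motion with its augmented filtration. States $z=(x,m,y,t)$ lie in the convex cone $\mathcal Q=\{x\ge m,\ y\ge0,\ t\ge0\}$. Under a control $D$, the process $Z_r=(X_r,M_r,D_r,r)$ solves
$$
dX_r=\mu(Z_r)\,dr+\sigma(Z_r)\,dB_r-dD_r,\qquad M_r=m\wedge\inf_{t\le s\le r}X_s,\qquad Z_{t-}=z. \tag{2.1}
$$

**Assumption 1.**
(a) $\mu$ and $\sigma$ are continuous, and Lipschitz in $(x,m,y)$ uniformly in $t$.
(b) The discount function satisfies $\beta\in C^1[0,\infty)$ and $\beta(0)=1$.
(c) The bankruptcy level $a(m)$ and the rewards $H(z)$, $c(z)$, $h(m,y,t)$ are continuous.

Put $\mathcal Q_a=\{z\in\mathcal Q:x\ge a(m)\}$ and $\mathcal O=\{z\in\mathcal Q:x>a(m)\}$. At the bankruptcy time $\tau=\inf\{r\ge t:Z_r\notin\mathcal O\}$ we freeze $(X,M,D)$. A lump sum $u$ moves $z$ to
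$$
z\ominus u=\big(x-u,\ m\wedge(x-u),\ y+u,\ t\big).
$$
Let $\bar u(z)=\inf\{u\ge0:z\ominus u\notin\mathcal O\}$. This is finite whenever $a$ is bounded below.

**Definition 1.** A control is *admissible* at $z\in\mathcal Q_a$ if it is adapted, nondecreasing and càdlàg, (2.1) has a unique strong solution, and $\Delta D_r\le\bar u(Z_{r-})$ for all $r$. Thus no payment passes through the bankruptcy level. The admissible controls $D\equiv y+u$, with $u\geq 0$ constant, are called *elementary*.

The *completed path* of $Z$ is obtained by filling each jump with the curve $Z_{r-}\ominus u$, $0\le u\le\Delta D_r$. The integrals $\diamond\, dD$ and $\square\, dM$ of Ferrari and Rodosthenous (2025) are the Stieltjes integrals along this path. The cumulative reward is
$$
\Gamma_r=\int_t^{r\wedge\tau}H\,ds+\int_t^r c\diamond dD+\int_t^r h\,\square\, dM,\qquad \Gamma_{t-}=0 .
$$
We write $|\Gamma|_r$ for the same expression with $|H|,|c|,-|h|$ in place of $H,c,h$. A lump sum $u$ earns
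$$
\gamma(z,u)=\int_0^u c(z\ominus v)\,dv-\int_{(x-m)\wedge u}^u h(z\ominus v)\,dv .
$$
Let $\mathcal A\varphi=\varphi_t+\mu\varphi_x+\frac12\sigma^2\varphi_{xx}$. For smooth $\varphi$ and $r\le\tau$, Itô's formula reads
$$
\begin{aligned}
\varphi(Z_r)+\Gamma_r={}&\varphi(z)+\int_t^r(\mathcal A\varphi+H)\,ds+\int_t^r(c-\varphi_x+\varphi_y)\diamond dD\\
&+\int_t^r(\varphi_m+h)\,\square\, dM+\int_t^r\sigma\varphi_x\,dB .
\end{aligned}\tag{2.2}
$$
Here $dM$ is nonpositive and is carried by the diagonal $\{x=m\}$.

**Definition 2.** A *law* is a family of admissible controls $\hat D^z$, $z\in\mathcal Q_a$, given by a jointly measurable function of $z$ and $(B_r-B_t)_{r\ge t}$, such that $\mathbb E\int|\beta(r-s)|\,d|\Gamma|_r<\infty$ for $s\le t$. With $\Gamma$ computed under $\hat D^z$, set
$$
f(z,s)=\mathbb E\int_{[t,\infty)}\beta(r-s)\,d\Gamma_r,\qquad V(z)=f(z,t),\qquad R(z)=f_s(z,t),
$$
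where $R$ is defined when the derivative exists. All three vanish on $\mathcal Q_a\setminus\mathcal O$.

The reflecting laws of DGLL are examples, as are laws that pay at a rate or by impulses.

Suppose that an admissible control $L$ is used on $[t,t+\varepsilon)$ and the law is then restarted. Conditioning at time $t+\varepsilon$ gives the payoff
$$
J^\varepsilon(z;L)=\mathbb E\Big[\int_{[t,t+\varepsilon)}\beta(r-t)\,d\Gamma_r+f\big(Z_{(t+\varepsilon)-},t\big)\Big],
$$
where $Z$ and $\Gamma$ are now computed under $L$. Put
$$
\Lambda^L_\varepsilon=|\Gamma|_{t+\varepsilon}+\sup_{t\le s\le r\le t+\varepsilon}\big(V^-(Z_r)+|f_s(Z_r,s)|\big).
$$
We call $L$ *dominated* if $\mathbb E\Lambda^L_\varepsilon<\infty$ for some $\varepsilon>0$. In that case $J^\varepsilon(z;L)$ is well defined in $(-\infty,\infty]$ for small $\varepsilon$.

**Definition 3.** A law is *regular* if $V$ and $f_s$ are continuous and if, at every $z$, the control $L\equiv y$ satisfies $\mathbb E(\Lambda^L_\varepsilon)^2<\infty$ for some $\varepsilon>0$. A regular law is an *equilibrium* if
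$$
\limsup_{\varepsilon\downarrow0}\frac{J^\varepsilon(z;L)-V(z)}{\varepsilon}\le0 \tag{2.3}
$$
for every $z\in\mathcal Q_a$ and every dominated $L$.

For a regular law every elementary control is dominated, because it amounts to waiting at $z\ominus u$. The integrability requirements are easy to check under the following condition.

**(G)** The functions $V,f_s,H,c,h$ grow at most polynomially in $(x,m,y)$, locally uniformly in the time variables.

**Proposition 1.** If $L_{t+\varepsilon}$ is bounded, then $\sup_{r\le t+\varepsilon}|Z_r|$ has moments of all orders. If $\bar u(z)<\infty$, then $X\ge x-\bar u(z)$ for every admissible $L$, and all moments of $\sup_{r\le t+1}|Z_r|$ are bounded uniformly in $L$.

*Proof.* See Section 6.1. ∎

**Remark 1.** Under (G), $\Lambda^L_\varepsilon$ is bounded by a polynomial in $\sup_{r\le t+\varepsilon}|Z_r|$. Regularity then reduces to continuity of $V$ and $f_s$. The deviations in DGLL's Definition 3 satisfy $L_{(t+\varepsilon)-}-L_t\le C\varepsilon$, so they are dominated when their initial payment is bounded. If in addition $a$ is bounded below, every admissible control is dominated.

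## 3 The Extended HJB Inequality

The inequality in question is
$$
\max\{\mathcal AV+H-R,\ c-V_x+V_y\}\le0,\qquad (V_m+h)\big|_{x=m}\ge0. \tag{3.1}
$$

**Definition 4.** A continuous $V$ is a *viscosity supersolution* of (3.1) if the following holds. Let $\varphi$ be smooth, and let $V-\varphi$ have a local minimum, relative to $\mathcal Q$, at $z\in\mathcal O$. If $x>m$, or if $x=m$ and $(\varphi_m+h)(z)<0$, then
$$
\max\{\mathcal A\varphi+H-R,\ c-\varphi_x+\varphi_y\}(z)\le0. \tag{3.2}
$$

**Lemma 1.** Let $R$ be continuous and let $V$ be a viscosity supersolution of (3.1). For every compact $K\subset\mathcal O$ and $\eta>0$ there is $\varphi\in C^\infty(\mathbb R^4)$ such that, on $K$,
$$
|\varphi-V|\le\eta,\quad \mathcal A\varphi+H-R\le\eta,\quad c-\varphi_x+\varphi_y\le\eta,\quad(\varphi_m+h)\big|_{x=m}\ge-\eta .
$$

*Proof.* See Section 6.2. ∎

**Theorem 1 (Verification Theorem).** Under Assumption 1, the following are equivalent for a regular law.

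(1) The law is an equilibrium.

(2) Inequality (2.3) holds at every $z$ for every elementary control.

(3) $V$ is a viscosity supersolution of (3.1).

*Proof.* Clearly (1) implies (2). States outside $\mathcal O$ are trivial, so let $z\in\mathcal O$.

**Step 1. An expansion.** Fix a dominated $L$, and put $T=t+\varepsilon$ and
$$
Y_r=V(Z_r)+\Gamma_r-\int_t^rR(Z_s)\,ds,\qquad Y_{t-}=V(z).
$$
We have $f(Z_{T-},t)=V(Z_{T-})-\int_t^Tf_s(Z_{T-},r)\,dr$. By Fubini's theorem,
$$
\int_{[t,T)}\beta(r-t)\,d\Gamma_r=\Gamma_{T-}+\int_t^T\beta'(r-t)(\Gamma_{T-}-\Gamma_r)\,dr .
$$
Therefore
$$
J^\varepsilon(z;L)=\mathbb E Y_{T-}+\mathbb E\int_t^T\theta_r\,dr, \tag{3.3}
$$
where
$$
\theta_r=\beta'(r-t)(\Gamma_{T-}-\Gamma_r)+R(Z_r)-f_s(Z_{T-},r).
$$
The processes $Z$ and $\Gamma$ are right-continuous at $t$, and $f_s$ is continuous. So $\sup_{t\le r<T}|\theta_r|\to0$ almost surely as $\varepsilon\downarrow0$. This supremum is at most $C\Lambda^L_\varepsilon$, and dominated convergence gives
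$$
J^\varepsilon(z;L)=\mathbb E Y_{T-}+o(\varepsilon). \tag{3.4}
$$

**Step 2. (2) implies (3).** Take $L\equiv y+u$. By (2.3), (3.4) and Fatou's lemma, $Y_t\le V(z)$. That is,
$$
\gamma(z,u)+V(z\ominus u)\le V(z)\qquad\text{for finite }u\in[0,\bar u(z)]. \tag{3.5}
$$
Let $\varphi$ and $z$ be as in Definition 4, with $\varphi(z)=V(z)$. For small $u$, (3.5) holds with $\varphi$ in place of $V$. Divide by $u$ and let $u\downarrow0$. If $x>m$, we get $c-\varphi_x+\varphi_y\le0$. If $x=m$, we get $c-\varphi_x+\varphi_y\le\varphi_m+h<0$.

Now suppose that $(\mathcal A\varphi+H-R)(z)>0$. Choose $\eta>0$ and a compact relative neighbourhood of $z$ in $\mathcal O$ on which $\varphi\le V$ and $\mathcal A\varphi+H-R\ge\eta$, and at whose diagonal points $\varphi_m+h\le0$. Take $L\equiv y$, and let $\zeta$ be the exit time from this neighbourhood. By (2.2),
$$
\mathbb E Y_{T\wedge\zeta}\ge V(z)+\eta\,\mathbb E[T\wedge\zeta-t].
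$$
The coefficients are bounded before $\zeta$, so the Burkholder–Davis–Gundy inequality with exponent $6$ gives $\mathbb P(\zeta<T)=O(\varepsilon^3)$. By regularity and the Cauchy–Schwarz inequality,
$$
\mathbb E[Y_T-Y_{T\wedge\zeta}]\ge-C\,\mathbb E\big[(1+\Lambda^L_\varepsilon)\mathbf 1_{\{\zeta<T\}}\big]\ge-C\varepsilon^{3/2}.
$$
Since $Y$ is continuous here, (3.4) gives $J^\varepsilon(z;L)\ge V(z)+\eta\varepsilon+o(\varepsilon)$. This contradicts (2.3), and (3.2) follows.

**Step 3. (3) implies (1).** For $u<\bar u(z)$, apply Lemma 1 to the curve $\{z\ominus v:0\le v\le u\}$, integrate along it, and let $\eta\downarrow0$. This gives (3.5). The endpoint $u=\bar u(z)$, if finite, follows by continuity.

Let $L$ be dominated and $\varepsilon$ small. Take increasing compact sets $K_n\subset\mathcal O$, containing $z$, such that every compact subset of $\mathcal O$ lies in one of them. Let $\tau_n$ be the minimum of $T$ and the first time at which the completed path leaves $K_n$. On $[t,\tau_n)$ the variations of $L$ and $M$ are at most the diameter of $K_n$. Applying (2.2) on this interval to the function given by Lemma 1 yields
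$$
\mathbb E Y_{\tau_n-}\le V(z)+C_n\eta,
$$
with $C_n$ independent of $\eta$. Hence $\mathbb E Y_{\tau_n-}\le V(z)$.

For $r<\tau$, the completed path up to time $r$ is a compact subset of $\mathcal O$. Thus $\tau_n\uparrow\tau\wedge T$ and $Y_{\tau_n-}\to Y_{(\tau\wedge T)-}$. Since $Y\ge-C\Lambda^L_\varepsilon$, Fatou's lemma gives $\mathbb E Y_{(\tau\wedge T)-}\le V(z)$. On $\{\tau<T\}$ we have $Y_{T-}=Y_\tau\le Y_{\tau-}$ by (3.5). Consequently
$$
\mathbb E Y_{T-}\le V(z), \tag{3.6}
$$
and (3.4) gives (2.3). ∎

**Remark 2.** Two observations make the criterion easy to use.

(a) For (3), it is enough that (3.1) hold pointwise, with $V_x,V_{xx},V_y,V_t$ existing off the diagonal and the left derivative $V_m$ existing on it. At a minimum of $V-\varphi$ off the diagonal, $\varphi_x=V_x$, $\varphi_{xx}\le V_{xx}$, $\varphi_y\le V_y$ and $\varphi_t\le V_t$. At a minimum on the diagonal, $\varphi_m\ge V_m$.

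(b) If $x>m$, Step 2 compares $V$ and $\varphi$ only at points with the same $m$. So an equilibrium satisfies (3.2) even when $V-\varphi$ has a local minimum only for that fixed $m$.

**Remark 3.** The linear equations for $f^s$ in DGLL's Theorem 1 identify a smooth candidate with the payoff $f$. Here $f$ may be computed by any method, and Lemma 2 below computes one that need not be differentiable in $m$. Our integrability conditions differ in form from theirs and involve no derivative of $V$. Finally, their deviations include the elementary ones. Hence a regular equilibrium in their sense satisfies (2.3) for all dominated controls.

We next allow the deviation to depend on $\varepsilon$. Call a lump sum *costless* if it gives equality in (3.5).

**Theorem 2.** Let Assumption 1 hold, let a regular equilibrium satisfy (G), and let $\bar u(z)<\infty$. Suppose that every costless lump sum $u$ at $z$ satisfies
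$$
f(z,s)=\beta(t-s)\gamma(z,u)+f(z\ominus u,s)\qquad\text{for all }s\le t. \tag{3.7}
$$
Then, with the supremum taken over all admissible controls,
$$
\limsup_{\varepsilon\downarrow0}\ \sup_L\ \frac{J^\varepsilon(z;L)-V(z)}{\varepsilon}\le0. \tag{3.8}
$$

*Proof.* Write $\bar u=\bar u(z)$. On $[0,\bar u]$ define the continuous functions
$$
\ell(u)=V(z)-\gamma(z,u)-V(z\ominus u),\qquad e(u)=R(z\ominus u)-R(z)-\beta'(0)\gamma(z,u).
$$
Applying (3.5) at the points $z\ominus u$ shows that $\ell$ is nonnegative and nondecreasing. Differentiating (3.7) at $s=t$ shows that $e=0$ wherever $\ell=0$.

Suppose that $J^{\varepsilon_n}(z;L^n)\ge V(z)+\eta\varepsilon_n$ with $\eta>0$ and $\varepsilon_n\downarrow0$. We suppress $n$. The symbol $\approx$ means that a difference tends to zero in probability, uniformly in $r\in[t,T)$. By Proposition 1 and (G), the suprema of $|Y|$ and $|\theta|$ are bounded in $L^2$, so we may pass to expectations below.

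The process $S_r=X_r+L_r-y$ equals $x$ plus the drift and stochastic integrals in (2.1). Hence $S_r\approx x$. Since $X\ge x-\bar u$, we also have $L_r-y\le\bar u+|S_r-x|$. It follows that a point of the completed path at which the amount $v$ has been paid is uniformly close to $z\ominus(v\wedge\bar u)$.

Put $u_r=(L_r-y)\wedge\bar u$. Then $Z_r\approx z\ominus u_r$. Use the amount paid as the variable in the $\diamond$-integral, and the level of the minimum as the variable in the $\square$-integral. This gives $\Gamma_r\approx\gamma(z,u_r)$. Therefore
$$
Y_r\approx V(z)-\ell(u_r),\qquad \theta_r\approx e(u_r)-e(u_{T-}).
$$
By (3.3), $\mathbb E Y_{T-}\ge V(z)-C\varepsilon$, so $\mathbb E\,\ell(u_{T-})\to0$. Monotonicity of $\ell$ gives $\ell(u_r)\approx0$, and compactness of $[0,\bar u]$ gives $e(u_r)\approx0$. Thus $\mathbb E\int_t^T\theta_r\,dr=o(\varepsilon)$.

Proposition 1 and (G) make (3.6) valid for every $L$ and every $\varepsilon\le1$. So (3.3) gives $J^\varepsilon(z;L)\le V(z)+o(\varepsilon)$, a contradiction. ∎

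**Remark 4.** In DGLL's Theorem 1 the law pays on $P=\{c-V_x+V_y=0\}$. The path of a costless lump sum then lies in $P$, and integrating their equations (3.8)–(3.9) along it gives (3.7).

Condition (3.7) cannot be omitted. Take $\mu=\sigma=a=h=0$, $c=1$, $\beta(t)=e^{-t^2}$ and $H=x/I$, where $I=\int_0^\infty\beta$. The law that never pays has $V=x$ and $R=H$, so it is an equilibrium by Theorem 1. Yet paying everything at time $t+\varepsilon/2$ earns $x+x\varepsilon/(2I)+o(\varepsilon)$.

## 4 The Dividend Problem under Pseudo-Exponential Discounting

Let $\mu,\sigma>0$ be constants, let $a=H=h=0$, and let
$$
\beta(t)=w_1e^{-\delta_1t}+w_2e^{-\delta_2t},\qquad 0<\delta_1<\delta_2,\quad w_i>0,\quad w_1+w_2=1 .
$$
Let $c=c(m)$ be positive, nonincreasing and locally Lipschitz on $[0,\infty)$. DGLL take $c(m)=e^{-q(m\wedge\overline m)}$.

We identify states having $m<0$ with those having $m=0$, since the minimum cannot then move before bankruptcy. After a linear time change we may assume $\sigma^2=2$.

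### 4.1 Payoffs of Barrier Laws

Let $b$ be continuous on $[0,\infty)$, with $d(m):=b(m)-m\ge0$. A *barrier law* with barrier $b$ is a law whose controls keep $X\le b(M)$ and pay only while the completed path lies in $P=\{x\ge b(m)\}$. Its waiting region is $W=\{x<b(m)\}$.

For $i=1,2$, put $\nu_i=\sqrt{\delta_i+\mu^2/4}$ and
$$
\psi_i(x)=e^{-\mu x/2}\frac{\sinh\nu_ix}{\nu_i},\qquad \phi_i=\psi_i'+\mu\psi_i,\qquad k_i=\frac{\delta_i\psi_i}{\psi_i'} .
$$
Both $\phi_i$ and $\psi_i$ solve $v''+\mu v'=\delta_iv$, with initial data $(1,0)$ and $(0,1)$ respectively. On $[0,\infty)$ we have $\psi_i'>0$ and
$$
\begin{gathered}
\phi_i'=\delta_i\psi_i,\qquad \psi_i''=(k_i-\mu)\psi_i',\qquad (\psi_i')^2-\psi_i\psi_i''=e^{-\mu x},\\
k_i'=\delta_i-k_i(k_i-\mu)=\delta_ie^{-\mu x}/(\psi_i')^2 .
\end{gathered}\tag{4.1}
$$
The explicit formula, and comparison for the Riccati equation in (4.1), give
$$
\psi_1\le\psi_2,\qquad \psi_1'\psi_2\le\psi_2'\psi_1,\qquad k_1\le k_2. \tag{4.2}
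$$
Each $k_i$ increases strictly from $0$ to $\nu_i+\mu/2>\mu$. So there is a unique $b^*>0$ with $\sum_iw_ik_i(b^*)=\mu$.

**Lemma 2.** Given a barrier law, let $g_i\in C^1[0,\infty)$ solve
$$
g_i'=\frac{c}{\psi_i'(d)}-k_i(d)\,g_i,\qquad g_i(0)=0. \tag{4.3}
$$
Define $v_i(x,m)=g_i(m)\phi_i(x-m)+g_i'(m)\psi_i(x-m)$ for $x\le b(m)$, and continue $v_i$ affinely in $x$ with slope $c(m)$. Then
$$
f(z,s)=\sum_iw_ie^{-\delta_i(t-s)}v_i(x,m),\qquad V=\sum_iw_iv_i,\qquad R=\sum_iw_i\delta_iv_i .
$$
The law is regular and satisfies (G).

*Proof.* Equation (4.3) says that $\partial_xv_i(b(m),m)=c(m)$. Any excess over $b(m)$ is paid at once, so we may take $x\le b(m)$ and $t=y=0$.

Approximate $g_i$ in $C^1[0,m]$ by smooth functions vanishing at $0$, and define $v^n$ from them by the same formula. Then $v^n_{xx}+\mu v^n_x=\delta_iv^n$, $v^n(0,0)=0$, and $v^n_m=0$ on the diagonal. The pair $(X,M)$ is bounded, so Itô's formula gives
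$$
v^n(x,m)=\mathbb E\int_0^\infty e^{-\delta_ir}v^n_x\diamond dD .
$$
Payments occur only at points $(b(m'),m')$, where $v_x^n\to c(m')$ uniformly. Moreover $D_r\le x+\sup_{s\le r}(\mu s+\sqrt2B_s)$. We may therefore pass to the limit, which identifies $v_i$ as the payoff at rate $\delta_i$. The same bound gives $0\le v_i\le C(1+x)$ at all states. ∎

By (4.1) and (4.3), the second $x$-derivative of $g_i\phi_i+g_i'\psi_i$ at the barrier is
$$
F_i(m)=c\,\big(k_i(d)-\mu\big)+\frac{\delta_ig_ie^{-\mu d}}{\psi_i'(d)}=\delta_iv_i(b(m),m)-\mu c(m). \tag{4.4}
$$
Hence $\mathcal AV-R=0$ in $W$, while
$$
\mathcal AV-R=-\sum_iw_iF_i(m)-c(m)\big(x-b(m)\big)\sum_iw_i\delta_i\qquad\text{for }x>b(m). \tag{4.5}
$$

The equilibrium barrier meets the diagonal, and we have no bound of $1$ on its slope. The contraction argument of DGLL's Proposition 2 is therefore unavailable, and we use the following result.

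**Proposition 2.** Let $m^*>0$. Let $b$ be Lipschitz and nonincreasing on $(-\infty,m^*]$, constant on $(-\infty,0]$, with $b(m^*)=m^*$. Put $B^\mu_r=\mu r+\sqrt2B_r$. For $m\le m^*$ and $m\le x\le b(m)$, the system
$$
X_r=x+B^\mu_r-D_r,\quad M_r=m\wedge\min_{s\le r}X_s,\quad D_r=\max_{s\le r}\big(x+B^\mu_s-b(M_s)\big)^+ \tag{4.6}
$$
has a unique continuous adapted solution.

*Proof.* See Section 6.3. ∎

### 4.2 Existence and Uniqueness of the Equilibrium

**Theorem 3.** For all $\mu,\sigma,\delta_i,w_i$ and $c$ as above, exactly one barrier law is an equilibrium. For some $m^*\in(0,b^*]$, its barrier is Lipschitz and nonincreasing on $[0,m^*]$, with $b(0)=b^*$, and $b(m)=m$ for $m\ge m^*$. This equilibrium satisfies (3.8) at every state.

*Proof.* **Part I. Construction of the barrier.** Put $s_i=k_i(b^*)-\mu$, so that $\sum_iw_is_i=0$. For $0\le d\le b^*$ let
$$
N_i(d)=k_i(b^*)-k_i(d),\qquad n_i(d)=\delta_i-s_ik_i(d).
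$$
We use the identity
$$
\psi_i(d+\xi)\psi_i'(d)-\psi_i(d)\psi_i'(d+\xi)=e^{-\mu d}\psi_i(\xi).
$$
It holds because both sides solve the same equation in $\xi$ with the same initial data. Evaluating the identity and its $\xi$-derivative at $\xi=b^*-d$ gives
$$
\big(N_i(d),\,n_i(d)\big)=\frac{\delta_ie^{-\mu d}}{\psi_i'(b^*)\psi_i'(d)}\big(\psi_i(b^*-d),\,\psi_i'(b^*-d)\big).
$$
Together with (4.2), this shows that
$$
N_i\ge0,\qquad n_i>0,\qquad N_1n_2\ge N_2n_1. \tag{4.7}
$$

Consider the following system for $(b,E)$, in which $N_i,n_i,k_i$ are evaluated at $d=b-m$:
$$
\begin{aligned}
b'&=c'\,\frac{w_1N_1+w_2N_2}{\Delta},&b(0)&=b^*,\\
E'&=-c'\,\frac{(w_1N_1k_2+w_2N_2k_1)E+c\,w_1w_2(N_1n_2-N_2n_1)}{\Delta},&E(0)&=0,
\end{aligned}\tag{4.8}
$$
where
$$
\Delta=c\,(w_1n_1+w_2n_2)+(k_2-k_1)E .
$$
On the right-hand sides, first replace $E$ by $E^+$ and $d$ by its projection onto $[0,b^*]$. For $m\in[0,b^*]$, the denominator is then bounded away from zero. The right-hand sides are measurable in $m$, and locally Lipschitz with linear growth in $(b,E)$. So there is a Lipschitz solution on $[0,b^*]$.

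By (4.7) and $c'\le0$, this solution has $b'\le0$ and $E'\ge0$. Hence $E\ge0$, and $d$ decreases strictly from $b^*$ to its first zero $m^*\le b^*$. The truncations are thus inactive on $[0,m^*]$, and (4.8) holds there with $\Delta>0$. Redefine $b(m)=m$ for $m\ge m^*$.

This barrier determines exactly one barrier law. Indeed, $X=M$ cannot hold on a time interval before bankruptcy, because $X$ has positive quadratic variation. So the initial payment must be $(x-b(m\wedge m^*))^+$. Any later jump would enter $W$. By Skorokhod's lemma, the control is then the solution of (4.6), stopped at bankruptcy, and Proposition 2 applies.

Let $F_i$ be given by (4.4) for this law. Differentiating with (4.1) and (4.3) gives
$$
F_i'=c'(k_i-\mu)+b'(\delta_ic-k_iF_i)\qquad\text{a.e. on }[0,m^*].
$$
Thus $E_i:=c\,s_i-F_i$ solves the linear equation
$$
E_i'=c'N_i-b'(c\,n_i+k_iE_i),\qquad E_i(0)=0 .
$$
Substitution of (4.8) shows that $-E/w_1$ and $E/w_2$ solve these equations for $i=1$ and $i=2$ respectively. By uniqueness,
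$$
-w_1E_1=w_2E_2=E\ge0\quad\text{and}\quad\sum_iw_iF_i=0\qquad\text{on }[0,m^*]. \tag{4.9}
$$
For $m>m^*$ we have $g_i'=c>0$. Since $c$ is nonincreasing, it follows that
$$
\sum_iw_iF_i=\sum_iw_i\delta_ig_i-\mu c>0\qquad\text{on }(m^*,\infty). \tag{4.10}
$$

**Part II. The equilibrium property.** By (4.9), $V(\cdot,m)$ is $C^2$. By (4.5), (4.9) and (4.10), $\mathcal AV-R\le0$ off the diagonal.

On the diagonal, the formula for $v_i$ and $g_i\in C^1$ give, as $m'\uparrow m$,
$$
v_i(m,m')=g_i(m')+g_i'(m')(m-m')+O\big((m-m')^2\big)=g_i(m)+o(m-m').
$$
So $V_m=0$ there.

It remains to prove the gradient inequality in $W$. Let $V^*=\sum_iw_i\psi_i/\psi_i'(b^*)$. Then $(V^*)'(b^*)=1$, $(V^*)''(b^*)=0$, and
$$
\big(e^{\mu x}(V^*)''\big)'=e^{\mu x}\sum_iw_i\delta_i\frac{\psi_i'(x)}{\psi_i'(b^*)}>0 .
$$
Hence $(V^*)'>1$ on $[0,b^*)$. For $0\le\xi\le d(m)$ we have
$$
\partial_xv_i(b(m)-\xi,m)=c(m)\frac{\psi_i'(b^*-\xi)}{\psi_i'(b^*)}+E_i(m)\,e^{\mu\xi}\psi_i(\xi),
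$$
because both sides solve $u''-\mu u'=\delta_iu$ with $u(0)=c$ and $u'(0)=-F_i$. Summing and using (4.2) and (4.9), we obtain for $0<\xi\le d(m)$
$$
V_x(b(m)-\xi,m)=c(m)\,(V^*)'(b^*-\xi)+E(m)\,e^{\mu\xi}\big(\psi_2(\xi)-\psi_1(\xi)\big)>c(m).
$$
By Remark 2(a) and Theorem 1, the law is an equilibrium.

Along the path of a lump sum, each $v_i$ decreases at the rate $\partial_xv_i$, including on the diagonal. Since $V_x>c$ in $W$, the path of a costless lump sum lies in $P$. There $\partial_xv_i=c$ for both $i$. This proves (3.7), and Theorem 2 gives (3.8).

**Part III. Uniqueness.** Let $\tilde b$ be the barrier of any equilibrium barrier law, and mark its quantities with a tilde.

Above the barrier, $\tilde V$ is affine in $x$. Remark 2(b) and (4.5), with $x\downarrow\tilde b(m)$, give $\sum_iw_i\tilde F_i\ge0$. If $\tilde d(m)>0$, then (3.5) gives $\tilde V_x\ge c$ below the barrier, with equality at the barrier. Hence $\sum_iw_i\tilde F_i\le0$ in that case. Define
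$$
\Theta(m,d,g)=\sum_iw_i\Big[c(m)\big(k_i(d)-\mu\big)+\frac{\delta_ig_ie^{-\mu d}}{\psi_i'(d)}\Big],\qquad g=(g_1,g_2).
$$
We have shown that both $(d,g)$ and $(\tilde d,\tilde g)$ satisfy
$$
\Theta\ge0,\qquad d\,\Theta=0. \tag{4.11}
$$
At $m=0$ we have $\tilde g=0$, so (4.11) forces $\tilde d(0)=b^*$.

Suppose that $m_0=\sup\{m:\tilde d=d\text{ on }[0,m]\}$ is finite. The two solutions agree at $m_0$. If $m_0>m^*$, then (4.10) and continuity give $\Theta>0$ along both solutions near $m_0$. So $\tilde d=d=0$ there, a contradiction.

If $m_0\le m^*$, then at their common value
$$
\partial_d\Theta=\sum_iw_i(\delta_ic-k_iF_i)=\Delta(m_0)>0 .
$$
So $\partial_d\Theta$ has a positive lower bound nearby. If $\tilde d(m)>d(m)$ for $m$ near $m_0$, then (4.11) gives $\Theta(m,\tilde d,\tilde g)=0\le\Theta(m,d,g)$. Hence $\tilde d-d\le C|\tilde g-g|$. By symmetry, $|\tilde d-d|\le C|\tilde g-g|$ near $m_0$. Equation (4.3) and Gronwall's inequality now show that the solutions agree beyond $m_0$, again a contradiction. ∎

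**Remark 5.** In DGLL's notation, $E(m)=F(m)-c(m)F(0)/c(0)$. Their obstacle to a global solution is the possible singularity of a $2\times2$ matrix, whose determinant plays the role of $\Delta$. Their bound on the discount weight serves to prove $V_x\ge c$. The single inequality $E\ge0$ settles both points.

Note also that $V(x+1,m)-V(x,m)=c(m)$ for large $x$. So $V$ fails the regularity hypothesis of their Theorem 1 whenever $c$ is not $C^1$.

## 5 Conclusion

For regular laws, equilibrium is equivalent to a viscosity inequality and can be tested with elementary deviations. Under the hypotheses of Theorem 2, the equilibrium inequality is uniform in the deviation. The dividend problem with two discount rates has exactly one equilibrium with a continuous time-independent barrier, for all parameter values.

We have not excluded time-dependent or non-barrier equilibria in that problem. Mixtures of three or more discount rates, and laws with discontinuous payoffs, are also left open.

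## 6 Auxiliary Proofs

### 6.1 Proof of Proposition 1

Let
$$
S_r=X_r+L_r-y=x+\int_t^{r\wedge\tau}\mu\,ds+\int_t^{r\wedge\tau}\sigma\,dB .
$$
If $L_{t+\varepsilon}$ is bounded, then $|Z_r|\le C(1+\sup_{s\le r}|S_s|)$ on $[t,t+\varepsilon]$.

Now let $\bar u=\bar u(z)<\infty$. The completed path is continuous. When its wealth first reaches $x-\bar u$, its first two coordinates are those of $z\ominus\bar u\notin\mathcal O$, so it stops. Thus $x-\bar u\le X_r\le S_r$ and $0\le L_r-y\le S_r-x+\bar u$. The same bound on $|Z_r|$ follows on $[t,t+1]$, with $C$ independent of $L$.

In both cases the coefficients of $S$ grow at most linearly in $\sup|S|$. After localization, the Burkholder–Davis–Gundy and Gronwall inequalities give the moment bounds. ∎

### 6.2 Proof of Lemma 1

**Making the boundary condition strict.** Let $K'\subset\mathcal O$ be a compact neighbourhood of $K$ relative to $\mathcal Q$. Choose a smooth $\tilde h$ with $h<\tilde h<h+\eta/2$ on $K'$. Put
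$$
\chi=(x-m)\tilde h,\qquad U=V-\chi,\qquad \Phi_1=R-H-\mathcal A\chi,\qquad\Phi_2=\chi_x-\chi_y-c .
$$
On the diagonal, $\chi_m=-\tilde h$. Suppose that $U-\Psi$ has a local minimum at $z'\in K'$, and that $x'>m'$ or $\Psi_m(z')\le0$. Definition 4, applied to $\Psi+\chi$, gives
$$
\mathcal A\Psi\le\Phi_1,\qquad\Psi_y-\Psi_x\le\Phi_2\qquad\text{at }z'. \tag{6.1}
$$
It suffices here that $\Psi$ have a second-order Taylor expansion at $z'$. To see this, replace $\Psi$ by its Taylor polynomial minus a small multiple of $|\cdot-z'|^2$.

**Inf-convolution.** For $0<\alpha'\le\alpha$, define
$$
q(z)=\frac{x^2+(x-m)^2+y^2}{2\alpha}+\frac{t^2}{2\alpha'},\qquad U^\alpha(z)=\min_{z'\in K'}\{U(z')+q(z-z')\}.
$$
The function $U^\alpha-q$ is concave on $\mathbb R^4$. By Alexandrov's theorem, $U^\alpha$ has a second-order expansion almost everywhere, with $U^\alpha_{xx}\le2/\alpha$.

Fix a bounded box containing $K'$. Given $\alpha$, choose $\alpha'$ and $\varrho\le\alpha^2$ so small that $\mu$ and $\sigma$ change by at most $\alpha$ on the part of this box in $\mathcal Q$ under time shifts of size at most $\varrho+(2\alpha'\operatorname{osc}_{K'}U)^{1/2}$. All estimates below are uniform as $\alpha\downarrow0$.

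Fix $z_0\in K$. Let $z\in\mathcal Q$, with $|z-z_0|\le\varrho$, be a point at which $U^\alpha$ has a second-order expansion, and let $z'$ be a minimizer for $z$. For small $\alpha$ we have $z\in K'$, so
$$
q(z-z')\le U(z)-U(z').
$$
This first gives $|z-z'|=o(1)$. Uniform continuity of $U$ then gives $q(z-z')=o(1)$. In particular $U^\alpha(z)=U(z_0)+o(1)$, and $z'$ lies in the relative interior of $K'$.

Let $p=\nabla U^\alpha(z)=\nabla q(z-z')$. By Assumption 1 and the choice of $\alpha'$ and $\varrho$,
$$
p_x=o(\alpha^{-1/2}),\qquad|\mu(z_0)-\mu(z')|+|\sigma(z_0)-\sigma(z')|=o(\alpha^{1/2}). \tag{6.2}
$$
Also $p_m=\big((x'-m')-(x-m)\big)/\alpha$. Hence $p_m\le0$ if $x'=m'$, and $p_m\ge-2\alpha$ if $x_0=m_0$.

For any $\lambda\in\mathbb R$, the function
$$
\Psi(z'+\xi)=U^\alpha(z+\lambda\xi)-q\big(z-z'+(\lambda-1)\xi\big)
$$
lies below $U$ on $K'$ and equals $U$ at $z'$. Its gradient at $z'$ is $p$, and
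$$
\Psi_{xx}(z')=\lambda^2U^\alpha_{xx}(z)-2(\lambda-1)^2/\alpha .
$$
So (6.1) applies. If $\sigma(z')\ne0$, take $\lambda=\sigma(z_0)/\sigma(z')$. If $\sigma(z')=0$, take $\lambda=0$ and use $U^\alpha_{xx}\le2/\alpha$. In both cases
$$
p_t+\mu(z')p_x+\tfrac12\sigma^2(z_0)U^\alpha_{xx}(z)\le\Phi_1(z')+\frac{(\sigma(z_0)-\sigma(z'))^2}{\alpha}.
$$
With (6.2), we conclude that
$$
\begin{aligned}
U^\alpha_t(z)+\mu(z_0)U^\alpha_x(z)+\tfrac12\sigma^2(z_0)U^\alpha_{xx}(z)&\le\Phi_1(z_0)+o(1),\\
U^\alpha_y(z)-U^\alpha_x(z)&\le\Phi_2(z_0)+o(1).
\end{aligned}\tag{6.3}
$$

**Mollification.** Let $j$ be a smooth probability density supported in $\{\xi\in\mathcal Q:|\xi|\le\varrho\}$, and set
$$
\varphi(z_0)=\chi(z_0)+\int U^\alpha(z_0+\xi)\,j(\xi)\,d\xi .
$$
For $z_0\in K$, the points $z_0+\xi$ lie in the cone $\mathcal Q$. By semiconcavity, the distributional derivative $\partial_{xx}U^\alpha$ is at most the almost-everywhere derivative. The coefficients in (6.3) are frozen at $z_0$, so we may average (6.3) against $j$. This gives the first three assertions for small $\alpha$. On the diagonal,
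$$
\varphi_m+h\ge-2\alpha-\tilde h+h\ge-\eta
$$
for small $\alpha$, which is the fourth. ∎

### 6.3 Proof of Proposition 2

Put $\kappa=1+\operatorname{Lip}(b)$. Then $m^*-v\le d(v)\le\kappa(m^*-v)$ for $v\le m^*$.

**Starting away from the corner.** Let $m<m^*$. Keep $D$ constant until the barrier is hit. Then keep $M$ constant and reflect at $b(M)$ until the diagonal is hit, and repeat. Each passage from the diagonal to the barrier needs an oscillation of $B^\mu$ of at least $d(m)>0$. So only finitely many phases occur in bounded time. This constructs the solution path by path, and every solution must be obtained in this way.

**Dependence on the starting point.** Fix a horizon $T$ and a path. Let $m_1\ge m_2\ge\cdots$ be the values of $M$ during the barrier phases that begin by time $T$. Split $[0,T]$ into finitely many closed intervals that alternately avoid the barrier and the diagonal, with one interval of the second kind for each $m_j$.

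Compare with a second solution $(X',M')$ through $\epsilon_r=|X_r-X'_r|\vee|M_r-M'_r|$. While neither solution touches the barrier, $\epsilon$ does not increase. While neither touches the diagonal, $M$ and $M'$ are constant. On such an interval starting at $s$, Skorokhod's formula gives
$$
\epsilon_r\le\epsilon_s\vee|b(M)-b(M')| .
$$
By induction over the intervals, a solution started close enough avoids the same sets as the first one. Thus the map $(x,m)\mapsto(X,M)\in C([0,T];\mathbb R^2)$ has pointwise Lipschitz constant at most
$$
\Pi(x,m)=\prod_j\big(1+\operatorname{lip}b(m_j)\big),
$$
where $\operatorname{lip}b$ is the pointwise Lipschitz constant of $b$. For a fixed path, the number of factors is locally bounded in $(x,m)$. So the distance between two solutions is at most the integral of $\Pi$ along any polygon in $\{m<m^*,\ m\le x\le b(m)\}$ joining their starting points.

We now use the formula of Lehoczky (1977); see also Azéma and Yor (1979). For the uncontrolled process started at $(m,m)$, the probability that $M$ reaches $m'<m$ before $X$ hits $b(M)$ is $\exp(-\int_{m'}^m\lambda(v)\,dv)$, where
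$$
\lambda(v)=\frac{\mu}{1-e^{-\mu d(v)}}\le\mu+\frac1{d(v)} .
$$
By the strong Markov property, the $m_j$ are among the points of a Poisson process with intensity $\lambda$ on $(-\infty,m)$, apart from a possible first point at $m$. Since $|b'|=-d'-1$, we obtain for $0\le m<m^*$
$$
\mathbb E\,\Pi(x,m)\le\kappa\exp\int_0^m|b'|\lambda\,dv\le\frac{C}{d(m)}\exp\Big(-\int_0^m\frac{dv}{d(v)}\Big)\le C(m^*-m)^{1/\kappa-1}.
$$
Let $0<\eta\le m^*$. Join two starting points with $m,m'\in[m^*-\eta,m^*)$ by the polygon through $(m,m)$ and $(m',m')$. Its first and last sides have lengths at most $\kappa(m^*-m)$ and $\kappa(m^*-m')$. Integration gives
$$
\mathbb E\sup_{r\le T}\epsilon_r\le C\eta^{1/\kappa}. \tag{6.4}
$$

**Starting at the corner.** By (6.4), the solutions started on the diagonal at $m^*-2^{-n}$ converge almost surely, locally uniformly in time. Their limit is adapted and solves (4.6) from $(m^*,m^*)$.

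Any solution started there has $M_s<m^*$ for all $s>0$, because $X\le m^*+B^\mu$. Given two such solutions, apply (6.4) conditionally at time $s$:
$$
\mathbb E\Big[1\wedge\sup_{s\le r\le T}\epsilon_r\Big]\le C\eta^{1/\kappa}+\mathbb P\big(M_s\wedge M'_s<m^*-\eta\big).
$$
Letting $s\downarrow0$ and then $\eta\downarrow0$ proves uniqueness. ∎
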